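# A Short Proof of the Crack Size Theorems for Two-Release Data Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a growing table is published twice, a recipient can compare the releases and rule out records that appear to match a target person. Fung, Wang, Fu and Pei determined how many records can be ruled out by forward, cross and backward attacks when both releases are generalized by taxonomy cuts. In this paper, we give a shorter, self-contained proof of their characterization under the same assumptions. The proof generalizes both releases to one common cut and pairs the records in list order. The equality of forward and cross anonymity follows at once, and so does anti-monotonicity for every fixed set of targets. An example shows that anti-monotonicity of forward and cross anonymity can fail if targets are dropped when their equivalence classes become empty.

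## 1. INTRODUCTION

A table is *k-anonymous* [5] if every published value of its quasi-identifier (QID) is shared by at least $k$ records. This guarantee concerns one table. A recipient who holds two releases about the same people may be left with fewer than $k$ candidates for a person's record.

### 1.1 The Publishing Model

We use the model of Fung, Wang, Fu and Pei [3]. Records $D_1$ arrive at time $T_1$ and are published in generalized form as $R_1$. Records $D_2$ arrive at time $T_2$, and $D_1\cup D_2$ is published as $R_2$. Nothing is deleted or modified. The attacker knows both releases, together with the QID and timestamp of a target.

The main result of [3], stated there as Theorems 4.2–4.4, gives the exact number of records that the attacker can exclude, called the *crack size*. The detection method and the anonymization algorithm of [3] both rest on it.

### 1.2 Correspondence Attacks

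The idea of our proof can be seen on the running example of [3].

EXAMPLE 1.1. The first three rows of Table 1 give the counts in two 5-anonymous releases. Generalize both releases further, to [Europe, Professional]. They now use the same values, so one can be subtracted from the other. The difference is the last row.

**Table 1: Two releases and their difference**

| | QID | Flu | HIV |
|---|---|---|---|
| $R_1$ | [Europe, Lawyer] | 3 | 2 |
| $R_2$ | [France, Professional] | 2 | 3 |
| $R_2$ | [UK, Professional] | 3 | 2 |
| New records | [Europe, Professional] | 2 | 3 |

A French lawyer with timestamp $T_1$ is counted in rows 1 and 2. Taking the smaller count for each disease leaves $2+2=4$ candidates. A UK lawyer with timestamp $T_2$ is counted in rows 3 and 4, and the same rule again leaves 4 candidates. ∎

We show that taking the smaller of two counts is always exact.

### 1.3 Contributions

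We address three questions.

- *Does each attack need its own argument?* No. One lemma and one construction give all three crack sizes, and the equality of forward and cross anonymity needs no further calculation. This proves Theorems 4.2–4.5 of [3] (Section 4).
- *Why can specializing $R_2$ never help a given target?* Each count is the number of records in a set that specialization cannot enlarge. This proves Theorem 5.1 of [3], with targets retained across a specialization as in the original proof. We show that the theorem can fail otherwise, and prove Corollary 5.1 of [3] under both conventions (Section 5).
- *Does the rule remain exact for three releases?* Not in general (Section 6).

## 2. RELATED WORK

[3] is the source of the model, the crack size formulas and their consequences. Its proof starts from a 3-hop transitivity property of comparable records (Lemma 4.1 there). For forward and cross attacks, it repairs an arbitrary assignment of records by repeated swaps (Lemma 4.2). For backward attacks, it proves a closure property (Lemma 4.3) and builds a second assignment by cases. A further calculation relates forward and cross anonymity (Lemma 4.4), and anti-monotonicity takes two different arguments.

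Lemma 4.3 of [3] is the closest precursor of our approach, since it says in effect that comparable records form complete bipartite graphs. We identify these graphs directly as the groups of a third cut. This removes the transitivity lemma, the swaps and the second construction. It also makes the backward formula a count of new records, so that one monotonicity argument covers all attacks.

[4] adapts the three attacks to event logs and keeps the pairing and closure lemmas of [3]. Its anonymization model is different and is not treated here.

[7] studies sequential releases generalized by cuts. [6] extends that setting to more releases and to local recoding, and views the consistent assignments of records as matchings. We claim no novelty for this view or for the complete bipartite structure.

The bounds in our proof are instances of the Fréchet bounds for a table with given margins [2]. Their sharpness and their use in disclosure limitation are developed in [1]. Pairing two lists in order is the classical northwest corner rule. Our contribution is the reduction to this elementary situation. No result from these works is assumed below.

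## 3. PROBLEM STATEMENTS

Each QID attribute has a finite rooted taxonomy whose leaves are the domain values. A *cut* is a set of nodes that meets each root-to-leaf path exactly once. A *raw record* is a pair $(p,s)$, where $p$ gives a leaf for each QID attribute and $s$ is a sensitive value.

For $i=1,2$, let $Cut_i$ consist of one cut per attribute. Generalizing a record by $Cut_i$ replaces each QID value with the node of $Cut_i$ at or above it, and keeps $s$. The release $R_1$ is $D_1$ generalized by $Cut_1$, and $R_2$ is the disjoint union $D_1\cup D_2$ generalized by $Cut_2$. Duplicates count as separate records.

### 3.1 Correspondence Attacks

An *instantiation* of a published record is any raw record that generalizes to it. The *group* $g_i(p,s)$ consists of the records of $R_i$ that have $(p,s)$ as an instantiation. The *equivalence class* matched by $p$ is $qid_i(p)=\bigcup_s g_i(p,s)$. These sets may be empty.

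A *generator* describes one history consistent with the releases. It chooses an instantiation for every published record, and gives each record of $R_1$ its own *buddy* in $R_2$ with the same instantiation. A record of $R_2$ has timestamp $T_1$ if it has a buddy and $T_2$ otherwise.

We count the records that an attack leaves in place.

DEFINITION 3.1 (RESIDUAL AND CRACK SIZE). Fix $(p,s)$ and write $g_i=g_i(p,s)$. The *residual sizes* are the following maxima over all generators.

- *Forward (F-attack):* $\rho_F(p,s)$ is the largest number of records in $g_1$ instantiated to $(p,s)$.
- *Cross (C-attack):* $\rho_C(p,s)$ is the largest number of records in $g_2$ that have a buddy and are instantiated to $(p,s)$.
- *Backward (B-attack):* $\rho_B(p,s)$ is the largest number of records in $g_2$ without a buddy.

The respective *crack sizes* are $|g_1|-\rho_F$, $|g_2|-\rho_C$ and $|g_2|-\rho_B$. ∎

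Thus a crack size is the largest $c$ such that, in every generator, at least $c$ records of the group fail the stated condition. These are Definitions 3.1, 3.3 and 3.5 of [3].

### 3.2 BCF-Anonymity

DEFINITION 3.2 (ANONYMITY). Let $Q_1$ and $Q_2$ be the sets of raw QIDs considered as targets with timestamps $T_1$ and $T_2$, respectively. With $\min\emptyset=\infty$, put

$$FA=\min_{p\in Q_1}\sum_s\rho_F(p,s),\qquad CA=\min_{p\in Q_1}\sum_s\rho_C(p,s),\qquad BA=\min_{p\in Q_2}\sum_s\rho_B(p,s).$$

A *BCF-anonymity requirement* with threshold $k$ asks that all three be at least $k$. ∎

We allow arbitrary target sets. The *standard targets*, used in [3], are all $p$ matching a class in both releases for $Q_1$, and all $p$ matching a class of $R_2$ for $Q_2$. There the worst target is found for each class and then the worst class is taken, which gives the same minimum. A class matched by no target does not enter the minimum.

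## 4. DETECTION

On each root-to-leaf path of each taxonomy, take the higher of the $Cut_1$ node and the $Cut_2$ node. The nodes taken are those of $Cut_1\cup Cut_2$ with no proper ancestor in $Cut_1\cup Cut_2$. Every path has exactly one such node, so they form a cut for each attribute. Call these cuts $Cut_0$.

The *block* of a raw or published record is its generalization by $Cut_0$, including the sensitive value. A published record has the same block as each of its instantiations.

LEMMA 4.1. Records $r_1\in R_1$ and $r_2\in R_2$ have a common instantiation if and only if they have the same block.

PROOF. If they have a common instantiation, both have its block. Conversely, let $u$ be the value of their common block on an attribute $A$. Then $u$ belongs to $Cut_i$ for some $i\in\{1,2\}$. Since $r_i[A]$ belongs to the same cut and lies at or below $u$, we have $r_i[A]=u$. Any leaf at or below the other record's value therefore fits both records. Choose such a leaf for each attribute and keep the common sensitive value. □

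Let $d(p,s)$ be the number of records of $D_2$ in the block of $(p,s)$. Publishing does not change the block of a record, so

$$d(p,s)=\#\{\text{records of }R_2\text{ in this block}\}-\#\{\text{records of }R_1\text{ in this block}\}.\tag{1}$$

In particular, $d$ can be computed from the releases.

### 4.1 F-attack, C-attack and B-attack

THEOREM 4.1. For every $(p,s)$, with $g_i=g_i(p,s)$ and $d=d(p,s)$,

$$\rho_F=\rho_C=\min(|g_1|,|g_2|),\qquad \rho_B=\min(|g_2|,d).$$

PROOF. Note that $g_1$ and $g_2$ lie in the block of $(p,s)$.

*Upper bounds.* Take any generator. The records counted for the F-attack and for the C-attack are the two ends of the buddy pairs instantiated to $(p,s)$. These pairs are disjoint and join $g_1$ to $g_2$, so there are at most $\min(|g_1|,|g_2|)$ of them. Buddies share a block, so by (1) exactly $d$ records of $R_2$ in the block of $(p,s)$ have no buddy. At most $\min(|g_2|,d)$ of them are in $g_2$.

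*Attainment.* In every block, write the records of $R_1$ in one list and those of $R_2$ in another. By (1), the second list is at least as long. Make the $j$-th record of the first list the buddy of the $j$-th record of the second. Give each pair a common instantiation, which exists by Lemma 4.1, and instantiate the remaining records arbitrarily. This yields a generator however the lists are ordered.

If $g_1$ and $g_2$ are listed first, the first $\min(|g_1|,|g_2|)$ pairs of their block can all be instantiated to $(p,s)$. If $g_2$ is listed last, it contains $\min(|g_2|,d)$ of the $d$ unpaired records. □

**Remarks.** Theorem 4.1 translates into the notation of [3] as follows. The F- and C-crack sizes are

$$|g_1|-\min(|g_1|,|g_2|)\qquad\text{and}\qquad |g_2|-\min(|g_1|,|g_2|),$$

as in Theorems 4.2 and 4.3 there.

Theorem 4.4 there concerns a nonempty group $g_2$ and uses *comparable* records, meaning records with a common instantiation. It lets $G_1$ be the records of $R_1$ comparable to $g_2$, and $G_2$ the records of $R_2$ comparable to some member of $G_1$. By Lemma 4.1, $G_1$ is the part of $R_1$ in the block of $g_2$. If $G_1$ is empty, then $|G_2|=0<|g_2|\le d$ and the crack size is 0. Otherwise $G_2$ is the part of $R_2$ in that block, so $|G_2|\ge|g_2|$ and the crack size is

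$$\max(0,\,|g_2|-d)=\max\bigl(0,\,|G_1|-(|G_2|-|g_2|)\bigr).$$

These are the two cases of that theorem.

Finally, the formulas depend on $p$ only through its generalizations by $Cut_1$ and $Cut_2$, and for the B-attack only through the latter. All targets matching the same classes therefore give the same sum of crack sizes. This sum is the class total asserted in the last part of each of the three theorems.

### 4.2 Equivalence of F-attack and C-attack

COROLLARY 4.1. $FA=CA$ for every target set $Q_1$.

PROOF. By Theorem 4.1, $\rho_F=\rho_C$. □

## 5. ANONYMIZATION

A *specialization* of $R_2$ replaces a non-leaf node of $Cut_2$ by its children. The algorithm of [3] starts with $Cut_2$ at the roots and specializes while the requirement holds. Its pruning relies on anti-monotonicity.

### 5.1 Anti-Monotonicity of BCF-Anonymity

THEOREM 5.1. A specialization of $R_2$ increases none of $\rho_F(p,s)$, $\rho_C(p,s)$ and $\rho_B(p,s)$. Hence, for fixed target sets, it increases none of $FA$, $CA$ and $BA$.

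PROOF. On each path the $Cut_2$ node stays or moves down, and so the $Cut_0$ node stays or moves down. Under either cut, the set of raw records with the same generalization as $(p,s)$ can therefore only shrink. Now $|g_2|$ counts the records of $D_1\cup D_2$ in the first set, $d$ counts the records of $D_2$ in the second, and $|g_1|$ is unchanged. Apply Theorem 4.1. □

### 5.2 Empty Classes

The proof in [3] splits a specialized class into one class per child value. No target is lost in such a split, so Theorem 5.1 applies. One could instead discard empty classes after each step and *recompute* the standard targets.

$BA$ is non-increasing under this convention too. Before the specialization, all targets matching a worst class have the same residual sizes, so the minimum is attained at the QID of an actual record. That QID is still a target afterwards, and Theorem 5.1 applies to it.

For $FA$ and $CA$, the statement with recomputed targets is false.

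EXAMPLE 5.1. Let Europe have children UK and France, and let Professional have children Lawyer and Doctor. Let $D_2$ be empty and let $D_1$ consist of

[UK, Lawyer, Flu], [UK, Lawyer, HIV], [France, Doctor, Flu], [France, Doctor, Cancer].

Let $R_1$ generalize only the job and $R_2$ only the birthplace. Both releases are 2-anonymous. The targets [UK, Doctor] and [France, Lawyer] each match two classes that share only Flu, so $FA=CA=1$.

Now specialize Europe in $R_2$. The classes of these two targets become empty. If the targets are dropped, only [UK, Lawyer] and [France, Doctor] remain, and $FA=CA=2$. ∎

The feasibility criterion of [3] is unaffected.

COROLLARY 5.1. With fixed targets or with recomputed standard targets, a BCF-anonymity requirement can be met by some choice of $Cut_2$ exactly when it is met with $Cut_2$ at the roots.

PROOF. For every $p$ and every $Cut_2$, Theorem 4.1 gives

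$$\sum_s\rho_F(p,s)\le|qid_1(p)|,\qquad \sum_s\rho_B(p,s)\le|D_2|.$$

At the roots both are equalities, since $|g_2|$ and $d$ then count all records with value $s$ in $D_1\cup D_2$ and in $D_2$, respectively. The minima of the right sides over the targets do not depend on $Cut_2$. This is clear for fixed targets. For recomputed targets it holds because the QID of every actual record remains a target, so every class of $R_1$ is always matched. □

## 6. EXTENSIONS

Section 7.1 of [3] states without proof that two background releases give the forward crack size $|g_1|-\min(|g_1|,|g_2|,|g_3|)$. If a generator must be consistent with all three releases at once, the crack size can be larger. The reason is the familiar failure of the Fréchet bound to be sharp for a three-way table with all two-way margins given.

EXAMPLE 6.1. Take three binary QID attributes and a single sensitive value. Let $D_1$ contain $k$ copies each of 000, 100, 010 and 001, and let no new records arrive. For $i=1,2,3$, let $R_i$ generalize attribute $i$ to its root and keep the other two. Each release is $k$-anonymous. The target 000 has $|g_1|=|g_2|=|g_3|=2k$, so the formula gives crack size 0.

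Now consider any table consistent with the three releases. No record has two 1s, since some release would display both. Each attribute has exactly $k$ 1s. Hence exactly $3k$ of the $4k$ records differ from 000, and the crack size of $g_1$ is $k$. ∎

## 7. CONCLUSION

Two releases generalized by taxonomy cuts can be brought to a common cut, and within each of its blocks records can be paired freely. Listing a group first or last then gives the exact effect of the forward, cross and backward attacks of [3]. In each case the number of remaining candidates in a group is the smaller of two counts. This explains both the equality $FA=CA$ and anti-monotonicity for fixed targets.
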